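# Worst-Case Optimal Normal Approximation for Convexly Constrained Dirichlet Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Condition a Dirichlet distribution, all of whose parameters $\alpha_i$ exceed one, on any $k$-dimensional convex set that meets the interior of the simplex. We show that its total variation distance from a suitably centered truncated normal distribution is at most $\sqrt3\,\varepsilon/2$, where $\varepsilon^2$ is the sum of the $k$ largest numbers $1/(\alpha_i-1)$. The shape of the set does not enter, and the constraints may conflict with the data. With at least three categories and all parameters above an absolute constant, no truncated normal approximation has a better worst-case order. We also find the exact worst-case order of the error of the approximation of Geyer and Meeden (2013). For this we assume multinomial data, correct constraints, prior parameters in $[0,1]$, at least three categories, and expected counts above an absolute constant. For $d$ categories of comparable probability and sample size $n$, their approximation is valid uniformly over convex constraints if and only if $d^3=o(n)$. The recentered approximation needs only $d^2=o(n)$.

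**Keywords:** Dirichlet distribution, convex constraints, Bernstein–von Mises theorem, truncated normal distribution, growing dimension, Brascamp–Lieb inequality

## 1 Introduction

Prior knowledge about a population, such as a known margin or a bound on a mean, often confines its vector of category probabilities to a convex set. With multinomial data and a Dirichlet prior, the posterior is then a Dirichlet distribution conditioned on that set. Geyer and Meeden (2013, Theorem 4.7) proved that this posterior is asymptotically a normal distribution conditioned on a cone. They hold fixed the number of categories and a polyhedral constraint set, and they require a true probability vector that is strictly positive and satisfies the constraints. Their theorem has no error bound, so it does not say how many categories or constraints a given sample can support.

We answer this question with three finite-sample theorems. The first (Theorem 4.4) bounds the error of a truncated normal approximation for every convex constraint set that meets the interior of the simplex. Its only other assumption is that the Dirichlet parameters exceed one. The approximation expands the log density about a point chosen to be the mean of the approximation itself. The second (Theorem 4.8) shows that this bound has the best possible worst-case order. The third (Theorem 4.10) determines the worst-case order of the error of the Geyer–Meeden approximation as a function of the expected counts and the number of inequality constraints, for correct constraints and prior parameters in $[0,1]$. Both lower bounds require at least three categories and counts, or expected counts, above an absolute constant.

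Together these theorems show that the point of expansion matters. For $d$ categories of comparable probability, inequality constraints can raise the sample size required by the Geyer–Meeden approximation from order $d^2$ to order $d^3$. Expansion about the posterior mode has the same defect (Section 5). Recentering removes it.

## 2 The Constrained Dirichlet Posterior

Write $Q_d$ for the set of probability vectors in $\mathbb R^d$. A *constraint set* is a closed convex set $C\subset Q_d$, of dimension $k\ge1$, containing a point with all components positive. Every point of its relative interior $\operatorname{ri}C$ then has positive components. Densities on a convex set are always taken with respect to Lebesgue measure on its affine hull. The constrained Dirichlet distribution $P$ has density proportional to

$$\prod_{i=1}^d x_i^{a_i},\qquad x\in C,\qquad\text{where } a_i=\alpha_i-1. \tag{1}$$

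It is the posterior when $\alpha=Y+\xi$, where $Y$ is the vector of counts and $\xi$ is the prior parameter. The choice $\xi=0$ gives the constrained Polya posterior of Lazar, Meeden, and Nelson (2008) for a large population grouped into $d$ categories.

The unconstrained case is well understood. Boucheron and Gassiat (2009) proved a Bernstein–von Mises theorem with growing $d$, and Ouimet (2022) gave a local expansion and a total variation bound. Katsevich (2023b) obtained a Bernstein–von Mises error of order $d/\sqrt{n\min_i\lambda_i}$, where $\lambda$ is the true probability vector. Katsevich (2023a) found the exact order of the error of the Laplace approximation to the unconstrained Dirichlet distribution, which is $d/\sqrt n$ for comparable counts. We claim no improvement on that rate when $C=Q_d$. These bounds do not pass to (1) by conditioning, because $C$ may have arbitrarily small probability, or probability zero.

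For constrained posteriors, Bochkina and Green (2014) treat parameters on the boundary of an orthant. The closest general result we know is that of Brunel (2026) for log-concave posteriors. It covers convex sets with nonempty interior that contain the true parameter, and misspecified sets defined by finitely many smooth convex inequalities. These are limit theorems for a fixed set in a fixed dimension. Our bounds hold for each sample size and are uniform over sets and dimensions.

We write $\operatorname{TV}(R,R')=\sup_A|R(A)-R'(A)|$, and $|\cdot|$ for the Euclidean norm. The letters $K$ and $\kappa$ denote positive absolute constants that may change from line to line. Constants implied by $O(\cdot)$ are also absolute unless we say otherwise.

## 3 Truncated Normal Approximations

By a *truncated normal* distribution we mean one whose density is the exponential of a polynomial of degree at most two on some Borel set, and zero elsewhere.

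Given $c\in(0,\infty)^d$, put $u_i=x_i/c_i-1$. Suppose all $a_i>0$. Expanding the logarithm of (1) to second order about $c$ gives the distribution $G_c$ with density proportional to

$$\exp\Big\{\sum_i a_i\big(u_i-\tfrac12u_i^2\big)\Big\},\qquad x\in C. \tag{2}$$

This is the normal distribution with mean $2c$ and variance matrix $\operatorname{diag}(c_i^2/a_i)$, conditioned on $C$. Let $\mu(c)$ be the mean of $G_c$, and define

$$\|y\|_c^2=\sum_i\frac{a_iy_i^2}{c_i^2},\qquad \delta(c)=\|\mu(c)-c\|_c .$$

We call $c$ a *center* if $\mu(c)=c$. Our bounds are expressed through

$$\varepsilon_k(a)=\max_{|J|\le k}\Big(\sum_{i\in J}\frac1{a_i}\Big)^{1/2}.$$

Several ingredients come from earlier work. Normal approximations defined by self-consistency equations occur in variational inference (Opper and Archambeau 2009), and Spokoiny (2022) studies replacing the mode by the posterior mean in an unconstrained Laplace approximation. Kasprzak, Giordano, and Broderick (2022) and Katsevich (2023b) bound Laplace approximation errors by a local logarithmic Sobolev inequality. We use a global Poincaré-type inequality applied to the square root of a density ratio, a device found in Guillin, Léonard, Wu, and Yao (2009) and Cui and Tong (2022).

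## 4 Error Bounds for the Dirichlet Distribution

### 4.1 Inequalities on Convex Sets

The three lemmas of this subsection are standard in substance. We derive the forms we need from two published results.

The first is the inequality of Brascamp and Lieb (1976); see also Bobkov and Ledoux (2000). If a probability density on an open convex set is $e^{-U}$, with $U$ of class $C^2$ and $\nabla^2U$ positive definite, then

$$\operatorname{var}f\le E\langle(\nabla^2U)^{-1}\nabla f,\nabla f\rangle$$

for every square integrable $C^1$ function $f$. The second is that marginals of log-concave functions are log-concave (Prékopa 1973).

**Lemma 4.1.** *Let $R$ have density proportional to $\exp\{-\sum_i\phi_i(x_i)\}$ on a relatively open convex set $\Omega\subset\mathbb R^d$ of dimension $k$. Suppose that the $\phi_i$ are convex and $C^2$, and that $\phi_i''>0$ for $i$ in a set $I$. Let $f$ and $\ell$ be $C^1$ near $\Omega$ and depend only on the coordinates in $I$. If $f\in L^2(R)$, then*

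$$\operatorname{var}_Rf\le E_R\sum_{i\in I}\frac{(\partial_if)^2}{\phi_i''}. \tag{3}$$

*If $dR'=e^{\ell}\,dR$ is a probability distribution, then*

$$\operatorname{TV}(R,R')^2\le\frac14E_{R'}\sum_{i\in I}\frac{(\partial_i\ell)^2}{\phi_i''}. \tag{4}$$

*Proof.* Suppose first that all $\phi_i''>0$, and let $V$ be the vector space parallel to $\Omega$. The integrand in the Brascamp–Lieb inequality on the affine hull of $\Omega$ is

$$\sup_{0\ne v\in V}\frac{\langle\nabla f,v\rangle^2}{\sum_i\phi_i''v_i^2}\le\sum_{i\in I}\frac{(\partial_if)^2}{\phi_i''}.$$

This gives (3). In general, add $\theta x_i^2$ to $\phi_i$ for $i\notin I$ and let $\theta\downarrow0$.

Now take $f=e^{\ell/2}$, so that $E_Rf^2=1$. By Cauchy–Schwarz,

$$\operatorname{TV}(R,R')^2\le\tfrac14E_R(f-1)^2\,E_R(f+1)^2=1-(E_Rf)^2=\operatorname{var}_Rf,$$

and (4) follows from (3). □

**Lemma 4.2.** *In Lemma 4.1, suppose $\phi_i(t)=(t-w_i)^2/2$ for $i\in I$. Let $Z\sim R$ and $h_i=\operatorname{var}Z_i$. Then $\sum_{i\in I}h_i\le k$, and for each $i\in I$,*

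$$h_i\le1,\qquad E(Z_i-EZ_i)^4\le3h_i .$$

*Proof.* By (3) for linear functions, the variance matrix of $(Z_i)_{i\in I}$ has eigenvalues at most one. Its rank is at most $k$. This proves the bounds on the $h_i$.

If $T=Z_i-EZ_i$ is not constant, Prékopa's theorem shows that it has density $e^{-t^2/2-\psi(t)}$, where $\psi$ is a lower semicontinuous convex function with values in $(-\infty,\infty]$. Suppose first that $\psi$ has a Lipschitz derivative. Integration by parts gives $E\psi'(T)=-ET=0$ and

$$3ET^2=ET^4+E\{T^3\psi'(T)\}.$$

The last term is the covariance of two nondecreasing functions of $T$, so it is nonnegative.

A general $\psi$ is the increasing limit of its Moreau envelopes, which are convex with Lipschitz derivatives. Centering the corresponding distributions preserves their form, so their central moments satisfy the inequality. These moments converge by dominated convergence. □

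**Lemma 4.3.** *Let $X$ have density proportional to $e^{-U}$ on a convex set $C$ of dimension $k$, where $U$ is a convex quadratic polynomial. For every $x^0\in C$,*

$$E\langle\nabla U(X),X-x^0\rangle\le k.$$

*Proof.* For $0<t<1$, the map $x\mapsto x^t=tx+(1-t)x^0$ sends $C$ into itself. Hence

$$\int_Ce^{-U(x)}\,dx\ge t^k\int_Ce^{-U(x^t)}\,dx.$$

Jensen's inequality gives $E\{U(X)-U(X^t)\}\le-k\log t$. Divide by $1-t$ and let $t\uparrow1$. □

### 4.2 Arbitrary Convex Constraints

**Theorem 4.4.** *Suppose $\alpha_i>1$ for all $i$, and let $C$ be any constraint set, of dimension $k$. For every $c\in(0,\infty)^d$,*

$$\operatorname{TV}(P,G_c)\le\frac12\Big(\sum_ia_iE_{G_c}u_i^4\Big)^{1/2}\le\frac12\big(3^{1/4}+\delta(c)\big)^2\varepsilon_k(a). \tag{5}$$

*There is a center in $C$, and every center $c^*$ satisfies*

$$\operatorname{TV}(P,G_{c^*})\le\frac{\sqrt3}{2}\,\varepsilon_k(a). \tag{6}$$

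*Proof.* Apply (4) on $\operatorname{ri}C$ with $R=P$ and $R'=G_c$. Then $\phi_i''=a_i/x_i^2$, and

$$\ell=\sum_ia_i\big\{u_i-\tfrac12u_i^2-\log(1+u_i)\big\}+\text{constant},\qquad \partial_i\ell=-\frac{a_iu_i^2}{x_i}.$$

Thus $(\partial_i\ell)^2/\phi_i''=a_iu_i^4$, which is the first inequality in (5). The singularity at the boundary of the simplex cancels, so no localization is needed.

Under $G_c$, the vector with components $Z_i=\sqrt{a_i}\,u_i$ satisfies the conditions of Lemma 4.2. Since $0\le h_i\le1$ and $\sum_ih_i\le k$,

$$\sum_i\frac{E(Z_i-EZ_i)^4}{a_i}\le3\sum_i\frac{h_i}{a_i}\le3\varepsilon_k(a)^2 .$$

Also $|EZ|=\delta(c)$, so $\sum_i(EZ_i)^4/a_i\le\delta(c)^4\varepsilon_k(a)^2$. Minkowski's inequality now gives

$$\Big(\sum_ia_iEu_i^4\Big)^{1/4}=\Big(\sum_i\frac{EZ_i^4}{a_i}\Big)^{1/4}\le\big(3^{1/4}+\delta(c)\big)\varepsilon_k(a)^{1/2}.$$

This proves (5), and (6) is the case $\delta(c)=0$.

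It remains to find a center. Fix $x^0\in C$ with positive components, and let $0<\theta<1$. The function $\mu$ is continuous on $(0,\infty)^d$ and takes values in $C$. By Brouwer's theorem, the map

$$c\mapsto(1-\theta)\mu(c)+\theta x^0$$

has a fixed point $c$ in the compact convex set $(1-\theta)C+\theta x^0$. We show that its components stay away from zero as $\theta\downarrow0$.

Put $v_i=x_i^0/c_i-1$ and $\tau=\theta/(1-\theta)$. The fixed point equation says that $E_{G_c}u_i=-\tau v_i$. By Lemma 4.3,

$$k\ge\sum_ia_iE_{G_c}\{(u_i-1)(u_i-v_i)\}=\sum_ia_i\big\{E_{G_c}u_i^2+\tau v_i^2+(1+\tau)v_i\big\}.$$

Hence $\sum_ia_iv_i\le k$, and therefore

$$c_i\ge\frac{a_ix_i^0}{k+\sum_ja_j}\qquad\text{for all } i. \tag{7}$$

Any limit point of these fixed points as $\theta\downarrow0$ thus has positive components. By continuity of $\mu$, it is a center. □

Categories with small or zero counts need not spoil the bound, because their factors can be kept exact.

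**Corollary 4.5.** *Suppose $\alpha_i\ge1$ for all $i$, and $\alpha_i>1$ for $i$ in a nonempty set $I$. Define $G_c$ by expanding only the factors of (1) with $i\in I$ and retaining $\pi(x)=\prod_{i\notin I}x_i^{a_i}$. Then Theorem 4.4 holds with all sums, including those defining $\delta$ and $\varepsilon_k$, restricted to $I$. Only the components $c_i$ with $i\in I$ need be positive.*

*Proof.* Lemmas 4.1 and 4.2 allow a general $I$, so the proof of (5) is unchanged. Put $A=\sum_{i\notin I}a_i$. In the proof of Lemma 4.3 we have $\pi(x^t)\ge t^{A}\pi(x)$, so that lemma holds for the density $\pi e^{-U}$ with $k+A$ in place of $k$. This gives (7) for $i\in I$, and $G_c$ depends on no other components of $c$. □

**Remark 4.6.** The middle term of (5) is an expectation under the approximation. It can therefore be estimated for any proposed $c$ without simulating the posterior.

An exact center is also unnecessary, since $\delta(c)\le1$ already gives $\operatorname{TV}(P,G_c)\le2.7\,\varepsilon_k(a)$. To find such a point, start anywhere in $\operatorname{ri}C$ and, as long as $\delta(c)>1$, make the update

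$$c\leftarrow c+\frac{\mu(c)-c}{\delta(c)}. \tag{8}$$

The Appendix proves that, in the setting of Theorem 4.4, this iteration stops whenever $\varepsilon_k(a)\le1/8$. Each step requires the mean of a truncated normal distribution. We make no claim about the cost of computing it.

### 4.3 A Lower Bound from Linear Equality Constraints

We next show that no other choice of mean, variance matrix, or truncation improves the worst-case order of (6).

**Lemma 4.7.** *There is an absolute constant $\varepsilon_0\in(0,1/20)$ with the following property. Let $R$ be the product of the distributions $\operatorname{Beta}(a_j+1,b_j+1)$, $1\le j\le q$, where $b_j\ge3a_j/2>0$ and*

$$\varepsilon^2=\sum_j1/a_j\le\varepsilon_0^2.$$

*Then $\operatorname{TV}(R,N)\ge\kappa\varepsilon$ for every truncated normal distribution $N$ on $\mathbb R^q$.*

*Proof.* Put $\sigma_j^{-2}=a_j^{-1}+b_j^{-1}$, and write the $j$th variable as $(a_j+\sigma_jz_j)/(a_j+b_j)$. Let $p$ and $g$ be the densities of $R$ and $N$ in the coordinates $z$. Then $p\propto\exp\sum_jf_j(z_j)$, where

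$$f_j(t)=a_j\log(1+\sigma_jt/a_j)+b_j\log(1-\sigma_jt/b_j).$$

We have $3a_j/5\le\sigma_j^2\le a_j$. For $|t|\le\sqrt{a_j}/2$, Taylor expansion gives

$$\big|f_j(t)+\tfrac12t^2-\gamma_jt^3\big|\le\frac{t^4}{a_j},\qquad \gamma_j=\frac{\sigma_j}3\Big(\frac1{a_j}-\frac1{b_j}\Big)\in\Big[\frac1{12\sqrt{a_j}},\frac1{3\sqrt{a_j}}\Big].$$

Stirling's formula for the beta integral gives $\int e^{f_j}=\sqrt{2\pi}\,e^{O(1/a_j)}$.

Let $\varphi$ be the standard normal density on $\mathbb R^q$, and put $S(z)=\sum_j\gamma_jz_j^3$. Call $z$ *regular* if

$$|S(z)|\le\tfrac12\quad\text{and}\quad\big|\log\{p(z)/\varphi(z)\}-S(z)\big|\le\varepsilon^{3/2}.$$

Under $\varphi$ we have $ES^2\le2\varepsilon^2$ and $E\sum_jz_j^4/a_j=3\varepsilon^2$, and the probability that some $|z_j|$ exceeds $\sqrt{a_j}/2$ is at most $4\varepsilon^2$. By Markov's inequality, the irregular points have probability at most $K\varepsilon^{1/2}$. If $\varepsilon_0$ is small, then $p\ge\varphi/2$ at regular points.

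Let $Z$ and $Z'$ be independent standard normal vectors, and define

$$Z^{(l)}=Z\cos(2\pi l/3)+Z'\sin(2\pi l/3),\qquad \Delta F=\sum_{l=1}^3\big\{F(Z^{(l)})-F(-Z^{(l)})\big\}.$$

Each of the six points $\pm Z^{(l)}$ is standard normal. Since $\sum_lZ^{(l)}=0$, the operator $\Delta$ annihilates every polynomial of degree at most two, whereas

$$\Delta S=6\sum_j\gamma_jZ_j^{(1)}Z_j^{(2)}Z_j^{(3)}.$$

This is a sum of independent symmetric variables. Its second moment is at least $\kappa\varepsilon^2$ and its fourth moment is at most $K\varepsilon^4$. By the Paley–Zygmund inequality, $\Pr(|\Delta S|\ge\kappa_1\varepsilon)\ge\kappa_1$ for an absolute constant $\kappa_1>0$.

Take $\varepsilon_0$ small enough. Then, with probability at least $\kappa_1/2$, all six points are regular and $|\Delta\log p|\ge\kappa_1\varepsilon/2$. On this event, either $g$ vanishes at one of the points or $\Delta\log g=0$. In both cases one of the six points belongs to

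$$H=\big\{z\text{ regular}:|\log\{g(z)/p(z)\}|\ge\kappa_1\varepsilon/12\big\}.$$

Hence $\int_H\varphi\ge\kappa_1/12$ and $\int_Hp\ge\kappa_1/24$. It follows that

$$\operatorname{TV}(R,N)\ge\tfrac12\int_H|g/p-1|\,p\ge\kappa\varepsilon. \qquad\square$$

**Theorem 4.8.** *There is an absolute constant $K_0$ such that the following holds whenever $d\ge3$, $1\le k\le d$, and $\min_ia_i\ge K_0$. There is a constraint set of dimension at most $k$, cut out of $Q_d$ by linear equalities, for which every truncated normal distribution $N$ satisfies*

$$\operatorname{TV}(P,N)\ge\kappa\min\{1,\varepsilon_k(a)\}.$$

*Proof.* Order the categories so that $a_1\le\dots\le a_d$. Put $q_0=\min(k,\lfloor d/3\rfloor)$. Then $q_0\ge k/5$, so $\varepsilon_{q_0}(a)^2\ge\varepsilon_k(a)^2/5$.

Let $q$ be the largest integer in $[1,q_0]$ with $\varepsilon_q(a)\le\varepsilon_0/2$. It exists if $K_0\ge4/\varepsilon_0^2$. If $q<q_0$, then $2\varepsilon_q(a)^2\ge\varepsilon_{q+1}(a)^2>\varepsilon_0^2/4$. In either case,

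$$\kappa\min\{1,\varepsilon_k(a)\}\le\varepsilon_q(a)\le\varepsilon_0/2. \tag{9}$$

Fix any $\lambda\in Q_d$ with positive components. Impose $x_i=\lambda_i$ for $i>3q$ and, for $1\le j\le q$,

$$x_j+x_{q+j}+x_{2q+j}=\lambda_j+\lambda_{q+j}+\lambda_{2q+j},\qquad \frac{x_{q+j}}{\lambda_{q+j}}=\frac{x_{2q+j}}{\lambda_{2q+j}}. \tag{10}$$

The ratios $x_j/(\lambda_j+\lambda_{q+j}+\lambda_{2q+j})$ are affine coordinates that identify this set with $[0,1]^q$. Under $P$ they are independent $\operatorname{Beta}(a_j+1,b_j+1)$ variables, where $b_j=a_{q+j}+a_{2q+j}\ge2a_j$. Lemma 4.7 and (9) finish the proof. □

### 4.4 Random Sampling

Now let $Y$ be $\operatorname{Multinomial}(n,\lambda)$ with all $\lambda_i>0$, and let $\alpha=Y+\xi$ with $\xi\in[0,1]^d$. This includes the Polya posterior and the Jeffreys and uniform priors. Write

$$m_i=n\lambda_i,\qquad m_*=\min_im_i,\qquad s^2=\sum_i\frac1{m_i}.$$

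By Cauchy–Schwarz, $s^2\ge d^2/n$.

**Corollary 4.9.** *Suppose $m_*\ge4$. With probability at least $1-\sum_ie^{-m_i/8}$,*

$$\operatorname{TV}(P,G_{c^*})\le\sqrt3\,\varepsilon_{\dim C}(m)$$

*holds simultaneously for all constraint sets $C$ and their centers, whether or not $\lambda\in C$.*

*Proof.* By Chernoff's bound, all $Y_i\ge m_i/2$ with at least the stated probability. Then all $a_i\ge m_i/4$, and (6) applies. □

We compare this with the distributions $N^\circ$ and $\widehat N$ on $C$ whose densities are proportional, respectively, to

$$\exp\Big\{-\frac n2\sum_i\frac{(x_i-Y_i/n)^2}{\lambda_i}\Big\}\qquad\text{and}\qquad\exp\Big\{-\frac n2\sum_i\frac{(x_i-\hat\lambda_i)^2}{\hat\lambda_i}\Big\},$$

where $\hat\lambda=\alpha/\sum_i\alpha_i$. The first is the finite-sample form of the limit in Theorem 4.7 of Geyer and Meeden (2013). The second is the approximation they recommend in their Remark 4.9. If some $\alpha_i=0$, we count the error as one.

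Let $\mathcal C_r$ be the family of constraint sets that contain $\lambda$ and have the form

$$\{x\in Q_d\cap L:Bx\in D\},$$

where $L$ is an affine subspace, $B$ is a matrix with $r$ rows, and $D\subset\mathbb R^r$ is closed and convex. This allows any number of linear equalities together with $r$ linear inequalities, not counting nonnegativity. The families increase with $r$, and $\mathcal C_{d-1}$ consists of all constraint sets containing $\lambda$.

**Theorem 4.10.** *Let $N$ be either $N^\circ$ or $\widehat N$, let $0\le r\le d-1$, and put*

$$\eta=\Big(\sum_i\frac1{n\lambda_i}\Big)^{1/2}+\frac{r}{\sqrt{n\min_i\lambda_i}}.$$

*Then*

$$\sup_{C\in\mathcal C_r}E\operatorname{TV}(P,N)\le K\min(1,\eta). \tag{11}$$

*If $d\ge3$ and $m_*$ exceeds a sufficiently large absolute constant, then also*

$$\sup_{C\in\mathcal C_r}E\operatorname{TV}(P,N)\ge\kappa\min(1,\eta). \tag{12}$$

*Proof.* We may assume $m_*\ge4$, since otherwise (11) is trivial. Put $\hat m_i=n\hat\lambda_i$ and

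$$z_i=\frac{nx_i-m_i}{\sqrt{m_i}},\qquad W_i=\frac{Y_i-m_i}{\sqrt{m_i}},\qquad\beta_i=\frac{\hat m_i-Y_i}{\sqrt{m_i}},\qquad\widehat W=W+\beta .$$

In the coordinates $z$, the density of $N^\circ$ is proportional to $e^{-|z-W|^2/2}$. Let $\ell=\log(dP/dN^\circ)$ and $\hat\ell=\log(d\widehat N/dN^\circ)$. Since $\sum_ix_i=1$ on $C$, we may represent the log density of $P$ by $\sum_i(a_i\log x_i-nx_i)$ plus a constant. Differentiation then gives

$$\frac{\partial\ell}{\partial z_i}=\frac{\xi_i-1+z_i(z_i-W_i)}{\sqrt{m_i}+z_i},\qquad \frac{\partial\hat\ell}{\partial z_i}=\frac{\sqrt{m_i}}{\hat m_i}\widehat W_i(z_i-\widehat W_i)+\beta_i . \tag{13}$$

We have $d\le n$ and $|\hat m_i-Y_i|\le1+dY_i/n$. Consequently, for each $i$ with $|Y_i-m_i|\le m_i/2$,

$$a_i,\hat m_i\in[m_i/4,\,2m_i],\qquad|\beta_i|\le\frac{1+2d\lambda_i}{\sqrt{m_i}}. \tag{14}$$

*The upper bound.* We may assume $\eta\le1/2$. By Chebyshev's inequality, (14) holds for all $i$ outside an event of probability at most $4s^2$. When it does, $|\beta|^2\le2s^2+8d^2/n\le10s^2$.

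Apply (4) twice, with $R'=N^\circ$. For $R=P$ we have $\phi_i''=a_i/(\sqrt{m_i}+z_i)^2$, and for $R=\widehat N$ we have $\phi_i''=m_i/\hat m_i$. By (13) and (14),

$$\operatorname{TV}(P,N^\circ)^2+\operatorname{TV}(\widehat N,N^\circ)^2\le K\Big(s^2+\sum_i\frac{W_i^4}{m_i}+E_{N^\circ}\sum_i\frac{z_i^4}{m_i}\Big). \tag{15}$$

For fixed $v$, the variable $\langle v,W\rangle$ is a sum of $n$ independent centered terms. Each is bounded by $2|v|/\sqrt{m_*}\le|v|$, and their total variance is at most $|v|^2$. Hence

$$E\langle v,W\rangle^4\le4|v|^4. \tag{16}$$

To bound the last term of (15), drop the constraints $x_i\ge0$ from the definition of $C$. Let $\widetilde N$ have density proportional to $e^{-|z-W|^2/2}$ on the enlarged set, and write $\widetilde E$ for its expectation. The two convex sets agree near $\lambda$, so they have the same affine hull. Thus $N^\circ$ is $\widetilde N$ conditioned on $x\ge0$.

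In the coordinates $z$, the equality constraints define a vector space. Let $V_0$ be its subspace of directions that leave $Bx$ unchanged, and let $V_1$ be the orthogonal complement of $V_0$ in it. Then $\dim V_1\le r$, and the enlarged set is $V_0+D_1$ for a convex set $D_1\subset V_1$ containing zero. Let $\Pi_0$ and $\Pi_1$ be the orthogonal projections onto $V_0$ and $V_1$. They do not depend on the data.

Under $\widetilde N$, the vector $\Pi_0z$ is $\operatorname{Normal}(\Pi_0W,\Pi_0)$. The vector $\Pi_1z$ has density proportional to $e^{-|\cdot-\Pi_1W|^2/2}$ on $D_1$. Lemma 4.3 gives $\widetilde E\langle\Pi_1z-\Pi_1W,\Pi_1z\rangle\le r$. From this and from (3),

$$\widetilde E|\Pi_1z|^2\le2r+|\Pi_1W|^2,\qquad\operatorname{var}_{\widetilde N}|\Pi_1z|^2\le4\widetilde E|\Pi_1z|^2 .$$

By (16), $E|\Pi_1W|^4\le4r^2$. Therefore

$$E\widetilde E\langle v,\Pi_0z\rangle^4\le K|v|^4,\qquad E\widetilde E|\Pi_1z|^4\le Kr^2. \tag{17}$$

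It follows that $M=\widetilde E\sum_iz_i^4/m_i$ satisfies

$$EM\le K(s^2+r^2/m_*)\le K\eta^2.$$

If $x_i<0$, then $z_i^4/m_i>1$, so $\widetilde N(x\ge0)\ge1-M$. When $M\le1/2$, the last expectation in (15) is therefore at most $2M$. The event $M>1/2$ has probability at most $2EM$. Taking expectations in (15), and bounding the distance by one on the exceptional events, gives $E\operatorname{TV}(P,N)^2\le K\eta^2$. This proves (11).

*The first term of the lower bound.* Order the categories so that $m_1\le\dots\le m_d$. Choose $q$ as in (9), with $m$ in place of $a$ and $k=d$. Use the set (10) with the true $\lambda$. It belongs to $\mathcal C_0$.

By Chebyshev's inequality, $|Y_i-m_i|\le m_i/10$ for all $i\le3q$ with probability at least $1-300\,\varepsilon_q(m)^2\ge1/2$. On that event, provided $m_*\ge40$, we have $7m_i/8\le a_i\le9m_i/8$ for $i\le3q$. The conditions of Lemma 4.7 then hold, and so

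$$\sup_{C\in\mathcal C_0}E\operatorname{TV}(P,N)\ge\kappa\min(1,s). \tag{18}$$

*The second term of the lower bound.* It remains to obtain the bound $\kappa\min(1,r/\sqrt{m_*})$. Since the families $\mathcal C_r$ increase, we may assume $r\le\sqrt{m_*}$. Since $s\ge m_*^{-1/2}$, (18) covers bounded $r$. We may therefore also assume that $r$ exceeds a large absolute constant.

Let $v$ be the unit vector in the direction of

$$(2m_1^{-1/2},-m_2^{-1/2},-m_3^{-1/2},0,\dots,0).$$

It lies in the hyperplane $\sum_i\sqrt{m_i}\,z_i=0$, and

$$\gamma=\sum_i\frac{v_i^3}{\sqrt{m_i}}\ge\frac{6m_*^{-2}}{(6/m_*)^{3/2}}=\frac1{\sqrt{6m_*}}.$$

Extend $v$ to an orthonormal family $v,e_2,\dots,e_r$ in that hyperplane. For $\theta>0$, let $C_\theta$ consist of the points of $Q_d$ for which

$$z=tv+\theta\sum_{j=2}^rt_je_j,\qquad t_j\ge0,\qquad\sum_{j=2}^rt_j\le t .$$

Then $C_\theta\in\mathcal C_r$. The event $\max_{i\le3}|W_i|\le3$ has probability at least $2/3$. Fix data in this event with all $\alpha_i>0$; for other data in the event the error is one. Note that (14) holds for $i\le3$.

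As $\theta\downarrow0$, the domains in the coordinates $(t,t_2,\dots,t_r)$ stay bounded, and their indicator functions converge almost everywhere. The unnormalized densities converge boundedly to their values at $z=tv$, because $a_1,a_2,a_3>0$ and $x_i\to\lambda_i$ uniformly for $i>3$. Integrating out $t_2,\dots,t_r$ shows that

$$\operatorname{TV}(P,N)\to\tfrac12\int|p(t)-g(t)|\,dt.$$

Here $p$ and $g$ are the probability densities proportional to $t^{r-1}$ times the unnormalized densities of $P$ and $N$ at $tv$. Their common domain is an interval containing $[0,\sqrt{m_*}]$.

On $J=[\sqrt r,\sqrt r+1]$ we have $t^2\le4\sqrt{m_*}$. For $i\le3$ we have $\lambda_i\le3/d$, so $|\beta_i|\le7/\sqrt{m_*}$. Thus (13) gives

$$\frac d{dt}\ell(tv)=\gamma t^2+O\Big(\frac t{\sqrt{m_*}}\Big),\qquad\frac d{dt}\hat\ell(tv)=O\Big(\frac t{\sqrt{m_*}}\Big),\qquad t\in J .$$

Since $r$ is large, $\log(p/g)$ has derivative at least $r/(3\sqrt{m_*})$ on $J$, for either choice of $N$. Hence $|\log(p/g)|\ge r/(12\sqrt{m_*})$ on a subset of $J$ of length at least $1/2$.

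Finally, $(\log g)''\le-1/2$ throughout the domain, and on $J$

$$(\log g)'(t)=\frac{r-1}{t}-t+O(1)=O(1).$$

For $t\in J$ this yields $1\le g(t)\int e^{K|h|-h^2/4}\,dh$, so $g\ge\kappa$ on $J$. Therefore $\int|p-g|\ge\kappa r/\sqrt{m_*}$. There are finitely many possible data vectors, so

$$\liminf_{\theta\downarrow0}E\operatorname{TV}(P,N)\ge\kappa r/\sqrt{m_*}.$$

Together with (18), this proves (12). □

**Corollary 4.11.** *Let $d\ge3$, $r$, $k$, and $\lambda$ vary with $n$. Suppose that $n/d\to\infty$ and that $d\min_i\lambda_i$ stays bounded away from zero.*

*(a) The expected error of $N^\circ$, or of $\widehat N$, tends to zero uniformly over $\mathcal C_r$ if and only if $d^2+r^2d=o(n)$. It does so uniformly over all constraint sets containing $\lambda$ if and only if $d^3=o(n)$.*

*(b) The error of $G_{c^*}$ tends to zero in probability, uniformly over all constraint sets of dimension at most $k$, if $d(k+\log d)=o(n)$. In particular, $d^2=o(n)$ suffices for all constraint sets.*

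*Proof.* Here $\eta^2$ is of order $(d^2+r^2d)/n$, and $\varepsilon_k(m)^2$ is at most of order $kd/n$. Apply Theorem 4.10 and Corollary 4.9. □

Root-$n$ consistency also extends to growing dimension.

**Corollary 4.12.** *Let $C\in\mathcal C_r$ and $f\in\mathbb R^d$, and put $\sigma^2=\sum_i\lambda_i(f_i-\langle f,\lambda\rangle)^2$. For all $t>0$,*

$$E\,P\big\{x:\sqrt n\,|\langle f,x-\lambda\rangle|>t\sigma\big\}\le K\Big(\frac{1+r}{t^2}+\eta\Big).$$

*Proof.* We may assume $\eta\le1/2$. We have $\sqrt n\langle f,x-\lambda\rangle=\langle v,z\rangle$, where $v_i=\sqrt{\lambda_i}(f_i-\langle f,\lambda\rangle)$ and $|v|=\sigma$. By (17), $E\widetilde E\langle v,z\rangle^2\le K(1+r)\sigma^2$. Also

$$E\operatorname{TV}(P,\widetilde N)\le E\operatorname{TV}(P,N^\circ)+EM\le K\eta.$$

Apply Markov's inequality under $\widetilde N$. □

**Remark 4.13.** Suppose that $d$, $\lambda$, and a polyhedral set $C\ni\lambda$ are fixed, and allow constants to depend on them. Near $\lambda$, the set $C$ agrees with the translated tangent cone $\lambda+T_C(\lambda)$. By Lemma 4.3 and Markov's inequality, replacing $C$ by that cone changes $N^\circ$ by $O(1/n)$ in expected total variation. Thus (11) recovers Theorem 4.7 of Geyer and Meeden (2013), and gives the rate $n^{-1/2}$ when their limiting shift is replaced by $\sqrt n(Y/n-\lambda)$.

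**Remark 4.14.** The lower bounds concern the worst constraint set, and a particular set may behave better. The upper bounds are informative only when the expanded categories have large counts. They say nothing about the ungrouped Polya posterior, in which every $\alpha_i$ equals one.

## 5 Example

The cones in the proof of (12) are very thin, but ordinary upper bounds on proportions cause the same failure. Take the uniform prior, and suppose every count equals $m_0=n/d$, where $16\le d\le m_0/16$. Let

$$C=\{x\in Q_d:x_i\le1/d,\ i=2,\dots,d\}.$$

The posterior mode is $c=(1/d,\dots,1/d)$, and $\widehat N=G_c$. So in this example the Geyer–Meeden approximation is also the truncated Laplace approximation at the mode.

Put $z_i=\sqrt{m_0}(dx_i-1)$, and consider the standard normal distribution on the cone

$$\Big\{z:\sum_iz_i=0,\ z_2,\dots,z_d\le0\Big\}.$$

The radius $t=|z|$ has the chi distribution with $d-1$ degrees of freedom, whose density is at least $\kappa$ on $J=[\sqrt d,\sqrt d+1]$. The radius is independent of the direction $v=z/t$.

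The vector $\omega=-(z_2,\dots,z_d)/z_1$ has density proportional to $(1+|\omega|^2)^{-(d-1)/2}$ on $Q_{d-1}$. This weight decreases in $|\omega|^2$, so $E|\omega|^2$ is at most $2/d$, its value under the uniform distribution. Hence $|\omega|\le1/2$ with probability at least $1/2$.

Along such a direction $v_1^2\ge4/5$. For $t\in J$ we have $t\le\sqrt{m_0}/2$, and (13) gives

$$\frac{d}{dt}\log\frac{dP}{dG_c}(tv)=t^2\sum_i\frac{v_i^3}{\sqrt{m_0}+tv_i}\ge\frac{t^2v_1^3}{\sqrt{m_0}}\Big(\frac23-2|\omega|^3\Big)\ge\frac{d}{4\sqrt{m_0}}.$$

The absolute log density ratio is therefore at least $d/(16\sqrt{m_0})$ on half of $J$. These points satisfy $x\ge0$, and conditioning on $x\ge0$ to obtain $G_c$ only increases their probability. Combining this with (6), we find

$$\operatorname{TV}(P,\widehat N)\ge\kappa\min\Big(1,\sqrt{\frac{d^3}{n}}\Big),\qquad\operatorname{TV}(P,G_{c^*})\le\frac{\sqrt3}{2}\sqrt{\frac{d^2}{n}}.$$

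When $n=d^3$, the first error stays bounded away from zero while the second is less than $d^{-1/2}$. The slack in all $d-1$ constraints accumulates in the first category and moves it about $\sqrt d$ standard errors from the mode, where an expansion about the mode is no longer accurate enough.

## Appendix: Finding an Approximate Center

We prove that (8) stops after finitely many steps when all $a_i>0$ and $\varepsilon=\varepsilon_k(a)\le1/8$. The argument is modeled on the analysis of the damped Newton method (Nesterov and Nemirovskii 1994), with a potential related to the entropic barrier of Bubeck and Eldan (2019).

For $c,x\in\operatorname{ri}C$, define

$$\Phi_c(x)=\min_g\Big\{\int g\log g+\tfrac12E_g\|X-x\|_c^2\Big\},\qquad\Psi(c)=\Phi_c(c)-\sum_ia_i\log c_i,$$

where $g$ ranges over probability densities on $C$ with mean $x$. By Jensen's inequality and $c_i\le1$, we have $\Psi\ge-\log\operatorname{vol}_k(C)$. It therefore suffices to show that each step lowers $\Psi$ by at least $1/4$.

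Let $V$ be the vector space parallel to $C$. Consider the exponential family on $C$ with densities proportional to

$$\exp\{\langle\theta,y\rangle-\|y\|_c^2/2\},\qquad \theta\in V.$$

The mean map of a minimal regular exponential family is a bijection onto the interior of its convex support (Brown 1986, Theorem 3.6), which here is $\operatorname{ri}C$. By nonnegativity of Kullback–Leibler divergence, the member with mean $x$ attains the minimum defining $\Phi_c(x)$. Thus $\Phi_c(x)+\|x\|_c^2/2$ is the convex conjugate of the cumulant function. Its Hessian on $V$ is the inverse of the variance matrix of that member, which dominates the form $\|\cdot\|_c^2$ by (3).

It follows that

$$F(x)=\Phi_c(x)-\sum_ia_i\big(u_i-\tfrac12u_i^2\big)$$

is strongly convex with modulus one in the norm $\|\cdot\|_c$. Up to an additive constant, $F(x)$ is the least Kullback–Leibler divergence from $G_c$ of a density with mean $x$. So $F$ is minimized at $\mu(c)$.

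Let $c'\in\operatorname{ri}C$ be the result of one step. It lies at unit distance from $c$ on the segment to $\mu(c)$, so

$$F(c')-F(c)\le-\int_0^1\{\delta(c)-t\}\,dt<-\tfrac12 .$$

Now put $u_i=c_i'/c_i-1$. Then $\sum_ia_iu_i^2=1$ and $|u_i|\le\varepsilon$, and

$$\Psi(c')-\Psi(c)=\{F(c')-F(c)\}+\sum_ia_i\big\{u_i-\tfrac12u_i^2-\log(1+u_i)\big\}+\{\Phi_{c'}(c')-\Phi_c(c')\}.$$

The middle term is at most $\varepsilon/\{3(1-\varepsilon)\}\le1/21$.

For the last term, use the minimizer for $\Phi_c(c')$ as a trial density for $\Phi_{c'}(c')$. Under that density, the numbers $h_i=a_i\operatorname{var}(X_i)/c_i^2$ satisfy the bounds of Lemma 4.2. By Cauchy–Schwarz,

$$\Phi_{c'}(c')-\Phi_c(c')\le\frac12\sum_ih_i\big\{(1+u_i)^{-2}-1\big\}\le\frac{\sum_ih_i|u_i|}{(1-\varepsilon)^2}\le\frac{(\sum_ih_i^2/a_i)^{1/2}}{(1-\varepsilon)^2}\le\frac{\varepsilon}{(1-\varepsilon)^2}\le\frac8{49}.$$

Since $1/21+8/49<1/4$, each step lowers $\Psi$ by more than $1/4$. □
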